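\documentclass[12pt]{article}
\usepackage{latexsym}
\usepackage{theorem}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{natbib}
\usepackage{hyperref}

\theorembodyfont{\rmfamily}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Solution of the Search Game with\\ Four Boxes and Two Booby Traps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
A {\em Hider} places booby traps in $k$ of $n$ boxes, and a {\em Searcher} opens a set of boxes, keeping their rewards only if she meets no trap.
For $n=4$ and $k=2$, with no restriction on the sets that may be opened, Lidbetter and Lin proved that the best of three explicit Searcher strategies is optimal.
Their proof is long, and builds a different Hider strategy for each of the three.
We give a short proof in which a single Hider strategy covers all cases.
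It uses only two elementary facts about reciprocals.
We also include a brief proof of their solution for general $n$ and $k$ when the Searcher may open only one box.
\end{abstract}

\noindent\textbf{Keywords:} search games; zero-sum games; booby traps

\section{Introduction}
\label{sec:introduction}

We study a zero-sum game introduced by \cite{LL20}.
The vertices of a hypergraph $G$ are boxes, labeled by $[n] \equiv \{1,\ldots,n\}$, and box $i$ holds a reward $r_i$, where $r_1 \ge \cdots \ge r_n$.
The Hider traps a set $H$ of $k$ boxes, where $1 \le k \le n-1$.
Without seeing $H$, the Searcher opens the boxes of a hyperedge $S$ of $G$.
Writing $r(S) \equiv \sum_{i \in S} r_i$, she receives from the Hider
\[
R(S,H) =
\begin{cases}
r(S), & \text{if } S \cap H = \emptyset, \\
0, & \text{otherwise.}
\end{cases}
\]
We call the boxes outside $H$ {\em safe}.
Because the solutions involve the numbers $1/r_i$, we take the rewards to be positive until Section~\ref{sec:zero}, which deals with empty boxes.

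The game belongs to the theory of {\em search games}, for which see \cite{AlpernGal} and \cite{Hohzaki}.
\cite{LL20} solve it when the Searcher may open just one box.
When she may open any set, they solve it for equal rewards, for $k=1$, and for $n=4$, $k=2$.
Versions played on continuous spaces are analyzed by \cite{LL24}, and \cite{Rostami} solves the one-trap game on trees.

The hardest result of \cite{LL20} is their Theorem~6, on the case $n=4$, $k=2$, and we know of no proof other than theirs.
It divides the reward vectors into three regions and finds a Hider strategy for each.
In one region, this takes two auxiliary lemmas and the verification of eight further inequalities.
Our aim is to replace the three arguments with one.
The starting point is their treatment of the region in which it is optimal for the Searcher to mix $\{1\}$, $\{2\}$ and $\{3,4\}$.
There they make each of these sets yield exactly the value of the game, which leaves two unknowns.
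What is new is that the Hider can do this for {\em all} rewards, and that one simple rule then chooses the two unknowns.

Section~\ref{sec:uniform} records the Searcher's basic strategy and gives a brief solution of the game in which she opens one box.
Section~\ref{sec:complete} contains the new proof for $n=4$, $k=2$, and Section~\ref{sec:conclusion} concludes.
No result from the literature is assumed.

\section{The game on a 1-uniform hypergraph}
\label{sec:uniform}

All the Searcher strategies we need have the following form, which is due to \cite{LL20} and makes sense on any hypergraph.

\begin{lemma}
\label{le:searcher}
Let $\mathcal S$ be a nonempty family of nonempty hyperedges, and let $\lambda = \left( \sum_{S \in \mathcal S} 1/r(S) \right)^{-1}$.
Define the {\em reciprocal strategy} on $\mathcal S$ to open $S \in \mathcal S$ with probability $\lambda/r(S)$.
Its expected payoff against $H$ is $\lambda$ times the number of members of $\mathcal S$ disjoint from $H$.
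\end{lemma}
\textit{Proof.}
Each such member contributes $r(S) \cdot \lambda/r(S) = \lambda$, and the others contribute nothing.
\hfill $\Box$

\bigskip

The next result is Theorem~3 of \cite{LL20}.
The argument by partial sums is the one that \citet[Lemma~1]{Rostami} uses for $k=1$.

\begin{theorem}
\label{th:uniform}
Suppose the rewards are positive and the hyperedges are the $n$ singletons.
Let $t^*$ maximize
\[
V(t) \equiv \frac{t-k}{1/r_1 + \cdots + 1/r_t}
\]
over $t = k, \ldots, n$.
Then the game has value $V(t^*)$, and the reciprocal strategy on $\{1\}, \ldots, \{t^*\}$ is optimal.
The Hider can place his traps in $[t^*]$ so that each $j \in [t^*]$ is trapped with probability $y_j \equiv 1 - V(t^*)/r_j$, and every way of doing so is optimal.
\end{theorem}
\textit{Proof.}
The Searcher's strategy guarantees $V(t^*)$ by Lemma~\ref{le:searcher}.
Define $y_j$ by the same formula for all $j \in [n]$, so that $1 > y_1 \ge \cdots \ge y_n$.
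For $k \le t \le n$, the inequality $V(t^*) \ge V(t)$ says that $y_1 + \cdots + y_t \le k$, with equality at $t=t^*$.
As $t^* > k$, comparing consecutive sums gives $y_j \ge 0$ for $j \le t^*$ and $y_j \le 0$ for $j > t^*$.

To realize the probabilities, cut $[0,k)$ into half-open intervals of lengths $y_1, \ldots, y_{t^*}$, draw $\theta$ uniformly from $[0,1)$, and trap the $k$ boxes whose intervals meet $\theta + \mathbb Z$ \citep{Madow,GalCasas}.
Against any strategy with these probabilities, a box $j \le t^*$ yields $r_j(1-y_j) = V(t^*)$, and a box $j > t^*$ yields $r_j \le V(t^*)$.
\hfill $\Box$

\section{The game on the complete hypergraph with $n=4$ and $k=2$}
\label{sec:complete}

Now let there be four boxes and two traps, and let the Searcher open any set of boxes.
A pure strategy for the Hider amounts to a choice of the safe pair.
Write
\[
a_i \equiv \frac{1}{r_i}, \qquad a_{ij} \equiv \frac{1}{r_i+r_j}.
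\]
\cite{LL20} identify three reciprocal strategies, whose guarantees we read off from Lemma~\ref{le:searcher}.
\begin{enumerate}
\item
Strategy A uses $\{1\}, \{2\}, \{3\}, \{4\}$.
Every pair contains exactly two of these sets, so its worst-case payoff is
\[
V_A \equiv \frac{2}{a_1+a_2+a_3+a_4}.
\]
\item
Strategy B uses $\{1\}, \{2\}, \{3,4\}$.
The pair $\{1,2\}$ contains two of these sets and every other pair contains one, so its worst-case payoff is
\[
V_B \equiv \frac{1}{a_1+a_2+a_{34}}.
\]
\item
Strategy C uses $\{1\}, \{2\}, \{3\}, \{1,4\}, \{2,4\}, \{3,4\}$.
Every pair contains exactly two of these sets, so its worst-case payoff is
\[
V_C \equiv \frac{2}{a_1+a_2+a_3+a_{14}+a_{24}+a_{34}}.
\]
\end{enumerate}

\begin{theorem}[\citealp{LL20}]
\label{th:main}
For $n=4$, $k=2$ and rewards $r_1 \ge r_2 \ge r_3 \ge r_4 > 0$, the game on the complete hypergraph has value
\[
V \equiv \max\{V_A, V_B, V_C\},
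\]
and whichever of A, B and C attains the maximum is optimal for the Searcher.
\end{theorem}

The Searcher can guarantee $V$, so the task is to hold her to $V$.
The Hider will make each of $\{1\}$, $\{2\}$ and $\{3,4\}$ yield exactly $V$, whether or not B is optimal.
He must then decide only how often box 1, and how often box 2, is left safe with box 3 rather than with box 4.
He treats boxes 3 and 4 alike if he can.
If that makes box 3 too attractive, he shifts just enough probability to box 4.

\subsection{Optimality of the best of the three strategies}

We use two consequences of the ordering of the rewards.
First, $2r_i \ge r_i + r_j \ge 2r_j$ for $i<j$, so
\begin{equation}
a_i \le 2a_{ij} \le a_j \qquad \text{for } i<j.
\label{eq:half}
\end{equation}
Second, the numbers $u_i \equiv a_i - a_{i4} = r_4/(r_i(r_i+r_4))$ satisfy
\begin{equation}
0 < u_1 \le u_2 \le u_3.
\label{eq:mono}
\end{equation}

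\noindent\textit{Proof of Theorem~\ref{th:main}.}
We find a weight $w_{ij}$ for each unordered pair, with total weight $1/V$, such that
\begin{equation}
0 \le w_{ij} \le a_{ij} \quad \text{for all pairs}, \qquad
W_i \equiv \sum_{j \ne i} w_{ij} \le a_i \quad \text{for all boxes}.
\label{eq:goal}
\end{equation}
This suffices, for let the Hider leave $\{i,j\}$ safe with probability $V w_{ij}$.
Then opening $\{i\}$ yields $V W_i/a_i \le V$, opening $\{i,j\}$ yields $V w_{ij}/a_{ij} \le V$, and any other set yields $0$.

\medskip
\noindent\textit{The construction.}
Let $d \equiv 1/V_B - 1/V$.
Taking $V_B$, $V_A$ and $V_C$ in turn in the definition of $V$ gives
\begin{equation}
2d = \max\{\, 0, \;\; a_1 + (a_2 - a_3) + (2a_{34} - a_4), \;\; u_1 + (u_2 - u_3) \,\}.
\label{eq:d}
\end{equation}
The terms in parentheses are nonpositive by \eqref{eq:half} and \eqref{eq:mono}, and $u_1 \le a_1$.
Hence $0 \le d \le a_1/2$.

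For $i=1,2$, put
\[
\ell_i \equiv \max\{0, u_i - d\}, \qquad h_i \equiv \frac{a_i - d}{2}.
\]
We have $\ell_i \le h_i$, because $0 \le d \le a_i$ and, by \eqref{eq:half}, $u_i \le a_i/2$.
Also, \eqref{eq:mono} and \eqref{eq:d} give
\[
\ell_1 + \ell_2 = \max\{0, \; u_1 - d, \; u_2 - d, \; u_1 + u_2 - 2d\} \le u_3.
\]
We can therefore choose $x_i \in [\ell_i, h_i]$, for $i=1,2$, with
\begin{equation}
x_1 + x_2 = \min\{h_1 + h_2, \; u_3\}.
\label{eq:x}
\end{equation}
Define
\[
w_{12} = d, \qquad w_{34} = a_{34}, \qquad w_{i3} = x_i, \qquad w_{i4} = a_i - d - x_i \qquad (i=1,2).
\]
The total weight is $a_1 + a_2 + a_{34} - d = 1/V$.
It remains to check \eqref{eq:goal}.

\medskip
\noindent\textit{The pairs.}
There is nothing to check for $w_{34}$.
By \eqref{eq:half}, we have $0 \le w_{12} \le a_1/2 \le a_{12}$ and, for $i=1,2$,
\[
0 \le w_{i3} \le a_i/2 \le a_{i3}, \qquad 0 \le h_i \le w_{i4} \le a_i - u_i = a_{i4},
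\]
where the bounds on $w_{i4}$ come from $u_i - d \le x_i \le h_i$.

\medskip
\noindent\textit{The boxes.}
We have $W_1 = a_1$, $W_2 = a_2$ and $W_3 = x_1 + x_2 + a_{34} \le u_3 + a_{34} = a_3$.
If the minimum in \eqref{eq:x} is $h_1+h_2$, then $w_{i3} = w_{i4} = h_i$ for $i=1,2$, so $W_4 = W_3 \le a_3 \le a_4$.
Otherwise $W_3 = a_3$, and since the $W_i$ add up to twice the total weight,
\[
W_4 = \frac{2}{V} - a_1 - a_2 - a_3 \le \frac{2}{V_A} - a_1 - a_2 - a_3 = a_4.
\]
Thus \eqref{eq:goal} holds.
\hfill $\Box$

\bigskip

For example, the rewards $(6,3,2,1)$ give $V_A = 1$, $V_B = 6/5$ and $V_C = 168/145$.
Here $d=0$, and we may take $x_1 = x_2 = 1/12$.
The Hider leaves $\{3,4\}$ safe with probability $0.4$, leaves $\{2,4\}$ safe with probability $0.3$, and leaves each of $\{1,3\}$, $\{1,4\}$, $\{2,3\}$ safe with probability $0.1$.

\subsection{Conditions for the optimality of each strategy}

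Theorems 7, 8 and 11 of \cite{LL20}, which together make up their proof, now follow at once.

\begin{corollary}
Under the assumptions of Theorem~\ref{th:main}, consider the inequalities
\begin{align}
a_1 + a_2 &\ge a_3 + a_4 - 2a_{34}, \label{eq:AB} \\
a_{14} + a_{24} + a_{34} &\ge a_4, \label{eq:AC} \\
a_3 + a_{14} + a_{24} &\ge a_1 + a_2 + a_{34}. \label{eq:BC}
\end{align}
Strategy A is optimal exactly when \eqref{eq:AB} and \eqref{eq:AC} hold.
Strategy B is optimal exactly when \eqref{eq:BC} and the reverse of \eqref{eq:AB} hold.
Strategy C is optimal exactly when the reverses of \eqref{eq:AC} and \eqref{eq:BC} hold.
Here the reverse of an inequality has $\le$ in place of $\ge$.
\end{corollary}
\textit{Proof.}
A strategy is optimal exactly when its worst-case payoff is $V$.
The three inequalities compare $V_A$ with $V_B$, $V_A$ with $V_C$, and $V_B$ with $V_C$, in that order.
\hfill $\Box$

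\subsection{The case with empty boxes}
\label{sec:zero}

Theorem~\ref{th:main} extends to nonnegative rewards if we read $1/0$ as $\infty$ and $1/\infty$ as $0$.
If $r_3 = 0$, then $V_A = V_B = V_C = 0$.
The Hider achieves this by trapping boxes 1 and 2, and every Searcher strategy is optimal.
If $r_3 > r_4 = 0$, then $V_A = 0$, while B and C both guarantee $V = 1/(a_1+a_2+a_3)$.
The Hider holds the Searcher to $V$ by leaving $\{i,4\}$ safe with probability $V a_i$, for $i=1,2,3$.

The game of Theorem~\ref{th:uniform} is equally easy.
If at most $k$ boxes have positive rewards, its value is $0$.
Otherwise, the strategies given by the theorem for the nonempty boxes remain optimal, since opening an empty box yields nothing.

\section{Conclusion}
\label{sec:conclusion}

This paper solves the game with four boxes and two traps by means of one Hider strategy.
The three Searcher strategies affect its construction only through the number $d$ in \eqref{eq:d}.
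The proof also shows that, for all positive rewards, the Hider has an optimal strategy against which $\{1\}$, $\{2\}$ and $\{3,4\}$ are all best responses.

Whenever $k=n-2$, the Hider's problem can be written as in \eqref{eq:goal}, in terms of weights on the edges of a complete graph with capacities on its edges and vertices.
Our choice of weights is specific to four boxes, and it would be interesting to find a similarly direct rule for larger $n$.

\end{document}
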